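# On The Convergence Rates Of The Perturb-Softmax And The Perturb-Argmax Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gumbel, Gaussian and many other perturbations give complete and minimal representations of discrete distributions, so these properties cannot tell us which perturbation to use. We determine how the perturbation governs the speed of learning, and we identify a fastest one. For every i.i.d. log-concave perturbation and every temperature, we find, up to absolute constants, the number of gradient steps needed to fit a distribution over $d$ outcomes to a fixed small accuracy. It is $\Theta(d)$ for the softmax, the Gumbel-Softmax and the Gaussian-Softmax, and $\Theta(d/\sqrt{\log d})$ for the Gaussian-Argmax. It is independent of $d$ exactly when the noise density ends in a jump on the right. With negated exponential noise, the total variation error after $t$ steps is at most $1/(t+1)$, for every $d$ and every target. As $d\to\infty$, this perturbation attains the exact minimum of the worst-case cumulative error among all equally smooth perturbations, including dependent ones. We also prove separations for linear models and for maximum likelihood learning.

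## 1 Introduction

Discrete probability models are often built by adding noise to a vector of parameters and applying an argmax or a softmax. Gumbel noise is the usual choice, since its argmax follows the softmax distribution and its relaxation can be differentiated [11, 14].

Cohen Indelman and Hazan [6] showed that Gumbel noise is not needed for representation. Under mild conditions, other perturbations also represent every positive distribution, uniquely up to a shift of the parameters. In their experiments Gaussian noise fitted discrete distributions faster than Gumbel noise, which they attributed to its lighter tail. This raises three questions. Does the tail determine the convergence rate? How large can the gain be? Which perturbation is fastest?

We answer these questions for gradient descent, started at the uniform distribution, on the convex loss associated with the perturbation. For Gumbel noise this loss is the cross-entropy. For i.i.d. log-concave noise, the rate is governed by the ratio

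$$\rho_d=\frac{\text{maximal value of the noise density}}{\text{value of the density at its }(1-1/d)\text{-quantile}}.$$

Theorem 4.2 shows that $\rho_d$ measures the $\ell_1$ radius of an approximately complete parameter set. Theorem 4.4 shows that $\Theta(\rho_d)$ steps are necessary and sufficient. Table 1 lists the consequences. Theorems 5.2 and 5.3 give the exact worst-case error of negated exponential noise and prove its optimality, without assuming that competing perturbations are independent or log-concave.

| Model | Steps to reach error $1/32$ |
|---|---|
| Gumbel-Argmax, i.e., the softmax | $\Theta(d)$ |
| Gumbel-Softmax or Gaussian-Softmax, fixed temperature | $\Theta(d)$ |
| Gaussian-Argmax | $\Theta(d/\sqrt{\log d})$ |
| Any fixed log-concave noise that is unbounded above | $\Omega(d/\log^2 d)$ for infinitely many $d$ |
| Negated exponential noise, temperature $\tau\le1$ | $\Theta(1+\tau d)$ |
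| Negated exponential or uniform noise, argmax | $\Theta(1)$ |

*Table 1: Worst-case number of gradient steps, with stable step sizes.*

Section 3 sets up the notation. Section 4 treats log-concave perturbations, and Section 5 treats the fastest perturbation. Section 6 considers parameters that are linear functions of features.

## 2 Related work

The Perturb-Argmax distribution is the gradient of a convex function whose Hessian is a graph Laplacian [9]. Berthet et al. [4] used this convex function to define the loss studied here. In online learning, upper bounds on the same Hessian give regret bounds [1], and the hazard rate of the noise controls the regret in bandit problems [2]. Our rates require lower bounds on the Hessian along the whole optimization path. The standard theory of smooth convex optimization controls the error in the Euclidean norm, and conversion to total variation loses a factor $\sqrt d$.

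Gradient descent with the softmax is known to learn rare classes slowly, and coordinate-wise normalization of the gradient alleviates this [12, 13]. We keep the optimizer fixed and vary the perturbation. Deterministic replacements for the softmax include the escort transform [16] and the sparsemax [15]. The sparsemax solves our fitting problem in one step, but it is not minimal, and no additive noise realizes it for $d\ge4$ [10]. The lower bound in Theorem 5.3 therefore cannot follow from convexity alone.

Negated exponential noise appears in choice modeling as the negative exponential, or exponomial, model. Its closed-form probabilities are due to Daganzo [8] and to Alptekinoğlu and Semple [3], and Lemma 5.1 restates them in convenient coordinates. To our knowledge, its convergence rate and optimality are new, as is the classification in Theorem 4.4.

## 3 Background

Let $\Delta$ be the probability simplex over $d\ge2$ outcomes, and let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. A vector $z$ is *sorted* if $z_1\ge\dots\ge z_d$. Logarithms are natural.

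### 3.1 Perturb-Softmax and Perturb-Argmax probability distributions

Let $\gamma\in\mathbb R^d$ be a random vector such that, for every $\theta$, the maximizer of $\theta+\gamma$ is almost surely unique. Writing the argmax as a one-hot vector, the Perturb-Argmax distribution is

$$p(\theta)=\mathbb E[\arg\max(\theta+\gamma)]=\nabla f(\theta),\qquad f(\theta)=\mathbb E\big[\max_i(\theta_i+\gamma_i)-\max_i\gamma_i\big].$$

The Perturb-Softmax distribution at temperature $\tau>0$ is $\mathbb E[\mathrm{softmax}((\theta+\gamma)/\tau)]$. By the Gumbel-max identity, it equals the Perturb-Argmax distribution with noise $\gamma+\tau\xi$, where $\xi$ is an independent vector of i.i.d. standard Gumbel variables. From now on $\gamma$ denotes this total noise, so both models are treated together.

A set $\Theta\subseteq\mathbb R^d$ is *$\varepsilon$-complete* if every $q\in\Delta$ satisfies $\mathrm{TV}(p(\theta),q)\le\varepsilon$ for some $\theta\in\Theta$. We write $q^\varepsilon=(1-\varepsilon)q+\varepsilon\mathbf 1/d$, so that $\mathrm{TV}(q,q^\varepsilon)\le\varepsilon$.

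### 3.2 Learning by gradient descent

To fit a target $q\in\Delta$ we minimize the Fenchel-Young loss $f(\theta)-\langle q,\theta\rangle$ by the iteration

$$\theta^0=0,\qquad \theta^{t+1}=\theta^t-\eta g^t,\qquad g^t=p(\theta^t)-q.\tag{1}$$

The error is $\mathrm{err}_t=\mathrm{TV}(p(\theta^t),q)=\sum_i(g_i^t)_+$. If $p(\theta^*)=q$, a step size $\eta\ge0$ is *stable for $q$* when $\eta\|\nabla^2f(\theta^*)\|\le2$. Larger steps make the solution a linearly unstable fixed point.

Our results concern plain gradient methods. They do not cover Adam with an $\ell_1$ objective, which was used in the fitting experiments of [6].

### 3.3 Curvature of log-concave perturbations

A *log-concave perturbation* has i.i.d. coordinates with a log-concave density $\varphi$ and distribution function $F$. This class is closed under adding Gumbel noise, and $F$ is log-concave as well [17]. Define

$$I(u)=\varphi(F^{-1}(1-u))\quad(0<u<1),\qquad I(0)=I(1)=0,$$

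and put

$$L=\sup\varphi,\qquad I_d=I(1/d),\qquad \rho_d=L/I_d .$$

The function $I$ is concave [5]. In particular, $I(u)/u$ is nonincreasing and $I(u)\ge L\min(u,1-u)$.

Let $G(s)=\prod_jF(s-\theta_j)$, and let $r_i(s)=(\varphi/F)(s-\theta_i)$ on the set $\{G>0\}$, over which we integrate. The Hessian $H=\nabla^2f$ is continuous, and

$$p_i=\int r_iG\,ds,\qquad -H_{ij}=w_{ij}:=\int r_ir_jG\,ds\quad(i\ne j),\qquad H_{ii}=\sum_{j\ne i}w_{ij}.\tag{2}$$

Since $\varphi/F$ is nonincreasing, a sorted $\theta$ gives $r_1\ge\dots\ge r_d\ge0$. Conditioning on the other coordinates gives a second representation:

$$p_i=\mathbb E V_i,\qquad H_{ii}=\mathbb E\,I(V_i)\le L,\qquad V_i=1-F\big(\max_{j\ne i}(\theta_j+\gamma_j)-\theta_i\big).\tag{3}$$

Every positive $q$ equals $p(\theta)$ for some $\theta$. Indeed, up to an additive constant the loss is at least $(\min_iq_i)(\max_i\theta_i-\min_i\theta_i)$. It is also invariant under constant shifts, so it has a minimizer.

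## 4 Log-concave perturbations

We first determine how large a parameter set must be in order to be approximately complete. We then show that gradient descent needs the corresponding number of steps. Both arguments rely on the following estimates.

**Lemma 4.1 (Curvature at rare outcomes).** *For a log-concave perturbation:*

*(a) If $\theta_d=\min_i\theta_i$, then $H_{dd}\ge\frac12I_d\cdot d\,p_d$.*

*(b) If $\theta_i\ge\theta_j$, then $0\le p_i-p_j\le2(\theta_i-\theta_j)\min\{L,\,(2+dp_i)I_d\}$.*

The proof is given in Appendix A.1.

The lower bounds in this section use one target $q^\circ$, defined for $d\ge6$. Let $n=\lfloor d/2\rfloor-1\ge d/4$. Outcomes 1 and 2 have probability $1/4$ each. A set $A$ of $n$ further outcomes shares mass $3/8$ equally. The remaining set $B$, of size at least $n$, shares mass $1/8$ equally.

**Theorem 4.2 (Completeness of bounded parameter sets).** *For a log-concave perturbation and $0<\varepsilon<1$, the $\ell_1$ ball of radius $2\log(1/\varepsilon)/I_d$ is $\varepsilon$-complete. Conversely, if $d\ge6$ and $\mathrm{TV}(p(\theta),q^\circ)\le1/32$, then $\|\theta\|_1\ge1/(128I_d)$.*

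*Proof.* Choose $\theta$ with $p(\theta)=q^\varepsilon$. After relabeling and shifting, $\theta$ is sorted and $\theta_d=0$. At each point $s\theta$ with $0\le s\le1$, the weights $w_{dj}$ are nonincreasing in $j$. Chebyshev's sum inequality and Lemma 4.1(a) give

$$\frac{d}{ds}p_d(s\theta)=-\sum_{j<d}w_{dj}\theta_j\le-\frac{H_{dd}\|\theta\|_1}{d-1}\le-\tfrac12I_d\|\theta\|_1\,p_d(s\theta).$$

Since $p_d(0)=1/d$, we obtain $\varepsilon\le dp_d(\theta)\le\exp(-I_d\|\theta\|_1/2)$. This proves the first claim.

For the converse, pair each $i\in A$ with a distinct $j\in B$. Since $\|p-q^\circ\|_1\le1/16$, at least $n/2$ pairs satisfy $|p_i-q_i^\circ|+|p_j-q_j^\circ|\le1/(8n)$. For these pairs, $p_i-p_j\ge1/(8n)$ and $dp_i\le d/(2n)\le2$. Lemma 4.1(b) gives $\theta_i-\theta_j\ge1/(64nI_d)$. Summing over these pairs completes the proof. ∎

A nearby solution does not by itself imply fast convergence, since the iterates might follow a long path. The next lemma controls the path. Outcomes whose probability is too large are always the rarest ones, and the largest excess is at the rarest outcome.

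**Lemma 4.3 (Sign pattern of the gradient).** *Consider a log-concave perturbation, a sorted target $q$, and $\eta\le1/(2L)$. For every $t$, the vector $\theta^t$ is sorted and $(g_k^t)_+$ is nondecreasing in $k$. Moreover,*

$$0\le g_d^{t+1}\le(1-\eta\bar H_{dd})\,g_d^t,$$

*where $\bar H$ is the average of $H$ over the segment from $\theta^t$ to $\theta^{t+1}$.*

*Proof.* Both monotonicity properties hold at $t=0$. Assume that they hold at time $t$, and write $g=g^t$ and $g'=g^{t+1}$. By Lemma 4.1(b),

$$\theta_k^{t+1}-\theta_{k+1}^{t+1}\ge(1-2\eta L)(\theta_k^t-\theta_{k+1}^t)+\eta(q_k-q_{k+1})\ge0.$$

Hence the whole segment is sorted.

Let $W_{kj}$ be the average of $\int r_kr_jG$ over the segment for $(k,j)\ne(1,1)$, and set $W_{11}=W_{12}$. Each row of $W$ is nonnegative and nonincreasing. Each diagonal entry is at most an off-diagonal entry of its row. Thus the row sums $D_k$ satisfy $\bar H_{kk}\le D_k\le2L$. By (2),

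$$g'_k=g_k+\eta\sum_jW_{kj}(g_j-g_k).\tag{4}$$

The vector $g$ sums to zero, and its positive entries come last. Therefore

$$\sum_jb_jg_j\le0\quad\text{for every nonincreasing sequence }b.\tag{5}$$

Applying (5) to the rows of $W$ gives

$$g'_k\le(1-\eta D_k)g_k,\qquad 1-\eta D_k\ge0.\tag{6}$$

Suppose that $g'_k>0$ and $k<d$. By (6), $g_k>0$. It follows that $k\ge2$ and $g_{k+1}\ge g_k$. Put $b_j=W_{kj}-W_{k+1,j}$. This is the average of $\int(r_k-r_{k+1})r_jG$, so it is nonnegative and nonincreasing in $j$. By (4),

$$g'_k-g'_{k+1}=(1-\eta D_{k+1})(g_k-g_{k+1})+\eta\sum_jb_jg_j-\eta g_k\sum_jb_j .$$

All three terms are nonpositive, so $(g'_k)_+$ is nondecreasing in $k$.

A vector with this property and sum zero has a nonnegative last entry. The final claim now follows from (6) and $D_d\ge\bar H_{dd}$. ∎

**Theorem 4.4 (Convergence of Perturb-Softmax and Perturb-Argmax).** *Consider any log-concave perturbation.*

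*(a) If $\eta\le1/(2L)$, then for every $q\in\Delta$ and every $t$,*

$$\mathrm{err}_t\le\frac1{1+\eta I_dt/2}.$$

*In particular, $\eta=1/(2L)$ gives error at most $\varepsilon$ for all $t\ge4\rho_d/\varepsilon$.*

*(b) Let $d\ge6$ and $q=q^\circ$. For every sequence of step sizes that are stable for $q^\circ$, we have $\mathrm{err}_t>1/32$ whenever $t<2^{-15}\rho_d$.*

*Proof.* (a) Sort $q$ and put $y_t=d\,g_d^t$. By Lemma 4.3, $g_d^t$ is the largest entry of $g^t$. Hence $\mathrm{err}_t\le y_t$, and every difference $\theta_j-\theta_d$ is nondecreasing along the segment from $\theta^t$ to $\theta^{t+1}$. Throughout this segment we therefore have $dp_d\ge dp_d(\theta^{t+1})\ge y_{t+1}$.

Lemma 4.1(a) gives $\bar H_{dd}\ge I_dy_{t+1}/2$. By Lemma 4.3,

$$y_{t+1}\le(1-\eta I_dy_{t+1}/2)\,y_t,\qquad\text{that is,}\qquad y_{t+1}\le\frac{y_t}{1+\eta I_dy_t/2}.$$

Since $y_0\le1$, induction gives $y_t\le1/(1+\eta I_dt/2)$.

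(b) Let $p(\theta^*)=q^\circ$, and assume without loss of generality that $\theta_1^*\le\theta_2^*$. In (3), we have $\mathbb EV_1=1/4$ and $V_1\le U:=1-F(\gamma_2)$, where $U$ is uniform on $[0,1]$. Thus

$$H_{11}(\theta^*)\ge L\,\mathbb E[V_1(1-V_1)]\ge\frac L8\,\mathbb E[V_1;\,U\le7/8]\ge\frac L{64}.\tag{7}$$

Every stable step size is therefore at most $128/L$. Each gradient has $\ell_1$ norm at most 2, so $\|\theta^t\|_1\le256t/L$. The claim follows from Theorem 4.2. ∎

### 4.1 Gumbel, Gaussian and bounded perturbations

Theorem 4.4 reduces the comparison of perturbations to a one-dimensional calculation.

**Corollary 4.5 (The role of the tail).** *For a log-concave perturbation:*

1. *Always $1\le\rho_d\le d$. For a Perturb-Softmax at temperature $\tau$, including the softmax itself, $\rho_d\ge\tau Ld$.*
2. *For the Gaussian-Argmax, $\rho_d=\Theta(d/\sqrt{\log d})$.*
3. *If the noise is unbounded above, then $\rho_d\ge d/\log^2d$ for infinitely many $d$.*
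4. *The sequence $\rho_d$ is bounded if and only if the support has a finite right endpoint at which $\varphi$ has a positive left limit.*
5. *For negated standard exponential noise followed by a softmax at temperature $\tau\le1$, $\rho_d=\Theta(1+\tau d)$.*

The calculations are in Appendix A.2. The explanation proposed in [6] is thus correct for the argmax, where the Gaussian tail saves a factor of order $\sqrt{\log d}$. At a fixed temperature the saving is at most a constant, because the softmax restores an exponential tail. Uniform noise, which serves in [6] as an example of a non-minimal representation, saves a factor of order $d$.

## 5 Exponential-Argmax probability distributions

A dimension-free rate is also compatible with minimality. The *Exponential-Argmax* uses $\gamma_i=-E_i$, where the $E_i$ are independent standard exponential variables. The sign is essential: the noise $+E_i$ has $\rho_d=d$.

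For $z\in\mathbb R^d$, define

$$c_k(z)=\sum_{j<k}(z_j-z_k),\qquad\text{so that}\qquad c_{k+1}(z)-c_k(z)=k(z_k-z_{k+1}).$$

These linear coordinates determine $z$ up to a constant shift. The vector $z$ is sorted exactly when $c_k(z)$ is nondecreasing in $k$.

**Lemma 5.1 (Completeness and minimality of Exponential-Argmax).** *The map $p$ is 1-Lipschitz in the Euclidean norm. For sorted $\theta$,*

$$c_k(p(\theta))=1-e^{-c_k(\theta)},\qquad k=1,\dots,d.\tag{8}$$

*For $0<\varepsilon\le1$, the map $p$ is a bijection from $\{\theta:\min_i\theta_i=0,\ \|\theta\|_1\le\log(1/\varepsilon)\}$ onto $\{q\in\Delta:\min_iq_i\ge\varepsilon/d\}$.*

*Proof.* Here $r_i(s)=1[s<\theta_i]$ and $G(s)=\exp(-\sum_j(\theta_j-s)_+)$. By (2),

$$p_i=\int_{-\infty}^{\theta_i}G,\qquad w_{ij}=\min(p_i,p_j).$$

Thus $H$ is the integral over $u\in(0,1)$ of the Laplacian of the complete graph on $\{i:p_i>u\}$. Its norm is at most $\int_0^1\#\{i:p_i>u\}\,du=1$.

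The vectors $p$ and $\theta$ are ordered in the same way. Integrating $G'=\sum_jr_jG$ up to $\theta_k$ gives $G(\theta_k)=\sum_j\min(p_j,p_k)$, which is (8).

Sorted parameters with $\theta_d=0$ correspond to nondecreasing sequences from $c_1=0$ to $c_d=\|\theta\|_1$. Sorted distributions correspond to nondecreasing sequences from $c_1=0$ to $c_d=1-dq_d$. The bijection follows from (8). ∎

Equation (8) evaluates $p(\theta)$ at the cost of one sort. It also separates gradient descent into scalar recursions. Define

$$a_0=1,\qquad a_{t+1}=a_te^{-a_t}.$$

Since $1/a_{t+1}\ge1/a_t+1$, we have $a_t\le1/(t+1)$.

**Theorem 5.2 (Convergence of Exponential-Argmax).** *With $\eta=1$, for every $d$ and every $t$,*

$$\max_{q\in\Delta}\mathrm{err}_t=\Big(1-\frac1d\Big)a_t\le\frac1{t+1}.$$

*Proof.* For $m\in[0,1]$, let $y_0(m)=1$ and $y_{t+1}(m)=y_t(m)e^{m-y_t(m)}$. Since $ye^{-y}$ increases on $[0,1]$, induction gives $m\le y_t(m)\le1$. Differentiating in $m$ gives

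$$y'_{t+1}=e^{m-y_t}\big((1-y_t)y'_t+y_t\big),$$

so $0\le y'_t\le1$ for all $t$.

Sort $q$ and put $m_k=1-c_k(q)$, a nonincreasing sequence in $[0,1]$. We claim that $e^{-c_k(\theta^t)}=y_t(m_k)$ for all $k$. This holds at $t=0$. If it holds at time $t$, then $\theta^t$ is sorted, because $y_t$ is nondecreasing. Equation (8) then gives

$$c_k(g^t)=m_k-y_t(m_k),$$

and applying $c_k$ to (1) proves the claim at time $t+1$.

Since $y'_t\le1$, the sequence $c_k(g^t)$ is nonincreasing. Hence $g_1^t\le\dots\le g_d^t$, and

$$d\,g_d^t=-c_d(g^t)=y_t(m_d)-m_d\le y_t(0)=a_t.$$

As $g_1^t\le0$, we get $\mathrm{err}_t\le(d-1)g_d^t\le(1-1/d)a_t$. Equality holds for $q=(1,0,\dots,0)$, where $m_k=0$ for all $k\ge2$. ∎

We now compare this model with all others. Rescaling the noise is equivalent to changing the step size, so we take $\eta=1$ and require $p$ to be 1-Lipschitz. This covers every constant step size up to the reciprocal of the smoothness constant of $f$. We also require that learning start at the uniform distribution.

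**Theorem 5.3 (Optimality of Exponential-Argmax).** *For every $t\ge1$ and $\varepsilon>0$ there is $d_0$ with the following property. Let $d\ge d_0$, and consider any Perturb-Softmax or Perturb-Argmax model, with an arbitrary joint noise law on $\mathbb R^d$. Suppose that $p(0)$ is uniform and that $p$ is 1-Lipschitz in the Euclidean norm. Then, for $\eta=1$, some target satisfies*

$$\sum_{s<t}\mathrm{err}_s\ \ge\ \sum_{s<t}a_s-\varepsilon .$$

By Theorem 5.2, the cumulative error of the Exponential-Argmax never exceeds $\sum_{s<t}a_s$. This sum equals $\log(1/a_t)$ and lies between $\log(t+1)$ and $1+\log t$.

*Proof.* Let $Z_i=\max_j\gamma_j-\gamma_i$, and let $e_i$ be the $i$-th basis vector. For $z>0$, the assumptions give

$$\mathbb P(Z_i<z)\le p_i(ze_i)\le z+1/d.$$

*Choice of the target.* Fix an integer $n\ge t(t+9)/\varepsilon$, and take $d\ge tn^2$. The rounded variables

$$\tilde Z_i=n^{-2}\min\{\lfloor n^2Z_i\rfloor,\ tn+2\}$$

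take values in a finite grid that does not depend on $d$. By Lemma A.1, for large $d$ there is a set $S$ of $n$ outcomes such that $(\tilde Z_i)_{i\in S}$ is within total variation $n^{-2}$ of a mixture of i.i.d. sequences. In this mixture, let $\Phi(z)$ be the random conditional probability that a coordinate is less than $z$. At every positive grid point,

$$\mathbb E\Phi(z)\le z+2n^{-2}.\tag{9}$$

Let $q$ be uniform on $S$, and put $X_s=\sum_{s'<s}\mathrm{err}_{s'}$.

*Bounds on the iterates.* For $s\le t$, equation (1) gives

$$\theta_i^s\le t/n,\qquad \sum_i(\theta_i^s)_+\le X_s.$$

For a lower bound we use the standard comparison argument for order-preserving maps [7]. The map $\theta\mapsto\theta-p(\theta)+q$ commutes with constant shifts. It preserves the coordinate-wise order, because $p_i$ is 1-Lipschitz in $\theta_i$ and nonincreasing in the other coordinates. The inequality $\theta^1\ge\theta^0-\mathbf 1/d$ therefore propagates to every step, and $\theta_j^s\ge-t/d$ for all $j$.

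*Mass outside $S$.* An outcome $i$ can win at $\theta^s$ only if $Z_i\le\theta_i^s+t/d$. For $i\in S$, choose a grid point $z_i$ with

$$(\theta_i^s)_++n^{-2}<z_i\le(\theta_i^s)_++2n^{-2}.$$

If $Z_i\ge z_i$ for all $i\in S$, then the winner lies outside $S$. Hence

$$\mathrm{err}_s\ge\mathbb E\prod_{i\in S}(1-\Phi(z_i))-n^{-2}.$$

For $x_i\in[0,1]$, the inequality $1-x\ge e^{-x}(1-x^2)$ gives

$$\prod_i(1-x_i)\ge e^{-\sum_ix_i}\Big(1-\sum_ix_i^2\Big)\ge e^{-\sum_ix_i}-\max_ix_i.$$

Apply this with $x_i=\Phi(z_i)$, noting that $\max_i\Phi(z_i)=\Phi(\max_iz_i)$. Jensen's inequality and (9) yield

$$\mathrm{err}_s\ge e^{-X_s-4/n}-\frac tn-\frac5{n^2}\ge e^{-X_s}-\frac{t+9}n.$$

Thus $X_{s+1}\ge X_s+e^{-X_s}-(t+9)/n$. The sums $A_s=\sum_{s'<s}a_{s'}$ satisfy $A_{s+1}=A_s+e^{-A_s}$. The function $x+e^{-x}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Induction gives $X_t\ge A_t-t(t+9)/n\ge A_t-\varepsilon$. ∎

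## 6 Linear models

We next fit $N$ targets $q_1,\dots,q_N\in\Delta$ with shared weights. Input $b$ has features $x_b\in\mathbb R^k$ and parameters $Wx_b$, and learning starts at $W=0$. We assume that the Gram matrix of the features has eigenvalues in $[1/\kappa,1]$. Any vectors $u_1,\dots,u_N\in\mathbb R^d$ can then be interpolated by a matrix $U$ with

$$Ux_b=u_b,\qquad\|U\|_F^2\le\kappa\sum_b\|u_b\|_2^2.\tag{10}$$

### 6.1 The Fenchel-Young loss

By Theorem 4.4, the softmax needs $\Omega(d)$ stable steps already when $N=\kappa=1$. For bounded $\kappa$, the Exponential-Argmax keeps a nearly quadratic advantage.

**Proposition 6.1.** *For the Exponential-Argmax, gradient descent with $\eta=1$ on the sum of the $N$ losses satisfies, for $t\ge1$,*

$$\frac1N\sum_b\mathrm{TV}(p(W^tx_b),q_b)\le\frac{\sqrt d\,(2\kappa\log(t+1)+1)}t.$$

The proof is given in Appendix A.4.

### 6.2 Maximum likelihood

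Let $\mathcal L(W)=\sum_b\mathrm{KL}(q_b\|p(Wx_b))$. For log-concave perturbations, $\mathcal L$ is convex by Prékopa's theorem [17]. We consider the gradient flow $\dot W=-\nabla\mathcal L(W)$.

To compare flows we must fix the scale of the noise. The curvature of the loss at an exact fit is the Fisher information $J(\theta)=\sum_i\nabla p_i\nabla p_i^\top/p_i$, and we require $\|J\|\le8$ everywhere. A dimension-free rate is now obtained from the *Rayleigh-Argmax*, whose noise has $F(x)=e^{-x^2/2}$ for $x\le0$.

**Theorem 6.2 (Convergence of Rayleigh-Argmax).** *The Rayleigh-Argmax satisfies $\|J(\theta)\|\le8$ for all $d$ and $\theta$. For all targets, its gradient flow satisfies*

$$\frac1N\mathcal L(W_t)\le\frac\kappa t\Big(1+\log\big(1+\tfrac t\kappa\big)\Big).$$

*Conversely, take any log-concave perturbation with $\|J\|\le8$, and let $d\ge6$, $N=k=1$ and $x_1=1$. The flow needs time at least $2^{-27}\rho_d^2/(d\log d)$ to fit $q^\circ$ within total variation $1/32$. This is $d^{1-o(1)}$ for Gumbel and Gaussian noise, with the argmax or at a fixed temperature.*

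*Proof.* For Rayleigh noise, $r_i(s)=(\theta_i-s)_+$, $G=e^{-\|r\|_2^2/2}$ and $G'=\sum_ir_iG$. The derivative of $p_i$ in direction $v$ is $\alpha_i-\beta_i$, where

$$\alpha_i=v_i\int_{-\infty}^{\theta_i}G,\qquad\beta_i=\int r_i\langle r,v\rangle G.$$

Since $0\le G\le1$,

$$p_i=\int_0^\infty xG(\theta_i-x)\,dx\ge\frac12\Big(\int_{-\infty}^{\theta_i}G\Big)^2.$$

Hence $\sum_i\alpha_i^2/p_i\le2\|v\|_2^2$. By Cauchy-Schwarz,

$$\sum_i\frac{\beta_i^2}{p_i}\le\int\langle r,v\rangle^2\,dG\le\|v\|_2^2\int(-2\log G)\,dG=2\|v\|_2^2.$$

Together these give $v^\top Jv\le8\|v\|_2^2$.

Next, suppose that $p(\theta)=q^\varepsilon$ and $\theta_i=\min_j\theta_j=0$. Then $r_i\le r_j$ for all $j$, and $r_i$ vanishes for $s\ge0$. Therefore

$$\varepsilon\le dp_i\le\int_{-\infty}^0G'=e^{-\|\theta\|_2^2/2}.$$

By (10), some $U$ fits all the targets $q_b^\varepsilon$ and has $\|U\|_F^2\le2\kappa N\log(1/\varepsilon)$. It also has $\mathcal L(U)\le-N\log(1-\varepsilon)$. Convexity gives

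$$\frac d{dt}\tfrac12\|W_t-U\|_F^2\le\mathcal L(U)-\mathcal L(W_t).$$

Since $\mathcal L(W_t)$ is nonincreasing, $\mathcal L(W_t)\le\mathcal L(U)+\|U\|_F^2/(2t)$. Taking $\varepsilon=\kappa/(\kappa+t)$ proves the upper bound.

For the converse, (7) gives $8\ge J_{11}(\theta^*)\ge4(L/64)^2$, so $L^2\le2^{13}$. Along the flow,

$$\|\theta_t\|_1^2\le d\,t\int_0^t\|\dot\theta_s\|_2^2\,ds\le d\,t\,\mathcal L(0)\le d\,t\log d.$$

At accuracy $1/32$, Theorem 4.2 requires $\|\theta_t\|_1^2\ge2^{-14}\rho_d^2/L^2\ge2^{-27}\rho_d^2$. ∎

This theorem is a continuous-time statement. Away from an exact fit, the curvature of the likelihood can grow with $d$, and we do not claim the same rate for constant discrete steps.

## A Appendix

### A.1 Proof of Lemma 4.1

(a) We may assume that $p_d>0$. Write $V=V_d$, and let $Y$ be the minimum of $d-1$ independent uniform variables on $[0,1]$, so that $\mathbb EY=1/d$. For $0<u<1$ and $x_u=F^{-1}(1-u)$,

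$$\mathbb P(V>u)=h(u)\,\mathbb P(Y>u),\qquad h(u)=\prod_{j<d}\frac{F(x_u-(\theta_j-\theta_d))}{F(x_u)}.$$

Since $F$ is log-concave and $\theta_j\ge\theta_d$, the function $h$ is nonincreasing. For $0<v<1$, it follows that

$$\mathbb E[V;V>v]=v\,\mathbb P(V>v)+\int_v^1\mathbb P(V>u)\,du\le h(v)\,\mathbb E[Y;Y>v],$$

$$\mathbb E[V;V\le v]=\int_0^v\big(\mathbb P(V>u)-\mathbb P(V>v)\big)\,du\ge h(v)\,\mathbb E[Y;Y\le v].$$

Thus the size-biased law of $V$ is stochastically smaller than that of $Y$. As $I(u)/u$ is nonincreasing,

$$\frac{H_{dd}}{p_d}=\frac{\mathbb EI(V)}{\mathbb EV}\ge\frac{\mathbb EI(Y)}{\mathbb EY}=d\,\mathbb EI(Y).$$

By concavity, $I(u)\ge I_d\min\{du,\ d(1-u)/(d-1)\}$. Integrating by parts with $\mathbb P(Y>u)=(1-u)^{d-1}$ gives

$$\mathbb EI(Y)\ge I_d\big(1-(1-1/d)^{d-1}\big)\ge I_d/2.$$

(b) Concavity gives $I(u)\le2I_d$ for $u\le1/d$, and $I(u)\le duI_d$ for $u\ge1/d$. By (3),

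$$H_{ii}\le\min\{L,(2+dp_i)I_d\}.$$

Move along the segment, parameterized by $[0,1]$, that exchanges $\theta_i$ and $\theta_j$. The probability of outcome $i$ decreases from $p_i(\theta)$ to $p_j(\theta)$ at rate

$$(\theta_i-\theta_j)(H_{ii}+w_{ij})\le2(\theta_i-\theta_j)H_{ii}.$$

Since this probability never exceeds $p_i(\theta)$, integration proves the claim. ∎

### A.2 Proof of Corollary 4.5

1. We have $L/d\le I_d\le L$. For standard Gumbel noise, $I(u)=-(1-u)\log(1-u)\le u$. Hence $\tau\xi$ satisfies $\varphi\le(1-F)/\tau$. This inequality is preserved by adding independent noise, so $I_d\le1/(\tau d)$.

2. The Gaussian tail estimate gives $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$.

3. Otherwise $I(1/d)>L\log^2d/d$ for all large $d$. Monotonicity of $I(u)/u$ then makes $\int_0^{1/2}du/I(u)$ finite. This integral is the distance from the median to the right endpoint of the support, a contradiction.

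4. The limit $I(0+)$ is the limit of $\varphi$ at the right endpoint. It is zero if that endpoint is infinite.

5. The total noise is $\tau\xi-E$. For $x\ge0$,
$$\varphi(x)=\mathbb E[e^{x-\tau\xi};\tau\xi>x]\ge e^{-3}e^{-x/\tau},\qquad1-F(x)\le\mathbb E(\tau\xi-x)_+\le\tau e^{-x/\tau}.$$
Thus $e^{-3}\le L\le1$, and $I(u)\ge e^{-3}u/\tau$ for $u\le1-F(0)$. For $1-F(0)\le u\le1/2$, concavity gives $I(u)\ge e^{-3}/2$. Hence $\rho_d\le e^3\max\{2,\tau d\}$. Item 1 gives the matching lower bound. ∎

### A.3 Supporting proof for Theorem 5.3

Ryll-Nardzewski's theorem [18] states that an infinite sequence of random variables is a mixture of i.i.d. sequences if, for each $k$, all its increasing $k$-tuples have the same law. We use the following standard consequence.

**Lemma A.1.** *Fix a finite set, an integer $n$, and $\delta>0$. For all sufficiently large $d$, any $d$ random variables with values in that set include $n$ whose joint law is within total variation $\delta$ of a mixture of i.i.d. sequences.*

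*Proof.* Suppose that there are arbitrarily large counterexamples. Fix $m\ge n$. For each $k\le m$, color the increasing $k$-tuples by their joint law, using a finite partition of the possible laws into sets of diameter at most $1/m$. By Ramsey's theorem, a large enough counterexample has a subsequence of length $m$ that is homogeneous for all these colorings.

Let $m\to\infty$. By compactness and a diagonal argument, the finite-dimensional laws of these subsequences converge along a sequence of values of $m$. In the limit, all increasing $k$-tuples have the same law, so the limit is a mixture of i.i.d. sequences. The first $n$ variables are eventually within $\delta$ of this mixture, a contradiction. ∎

### A.4 Proof of Proposition 6.1

Put $\varepsilon=(t+1)^{-2}$, and first use the targets $q_b^\varepsilon$. By Lemma 5.1 and (10), the summed loss is convex and 1-smooth, and it has a minimizer $U$ with $\|U\|_F\le\sqrt{\kappa N}\log(1/\varepsilon)$.

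We use three standard facts about gradient descent with unit steps on such a function:

- The optimality gap at step $s$ is at most $\|U\|_F^2/(2s)$.
- Each step lowers the loss by at least half the squared gradient norm.
- The gradient norms are nonincreasing.

Taking $s=\lceil t/2\rceil$ bounds the gradient norm at step $t$ by $2\|U\|_F/t$. The gradient is $\sum_bg_bx_b^\top$, where $g_b$ is the residual of input $b$. Therefore

$$\Big(\frac1N\sum_b\|g_b\|_2^2\Big)^{1/2}\le\frac{4\kappa\log(t+1)}t.$$

Replacing $q_b^\varepsilon$ by $q_b$ changes the gradient by at most $2\varepsilon\sqrt N$ in Frobenius norm. The gradient step is nonexpansive, so the two runs differ by at most $2t\varepsilon\sqrt N$ at time $t$. Their root-mean-square residuals therefore differ by at most $2\varepsilon(t+1)\le2/t$. The claim follows from $\mathrm{TV}(p,q)\le\frac{\sqrt d}2\|p-q\|_2$. ∎
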